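# Edge-Capacitated Terminal Backup via Weighted Linear Matroid Parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized terminal backup problem asks for a cheapest subnetwork of an edge-capacitated undirected graph in which every terminal $t$ has $r(t)$ edge-disjoint paths to the other terminals. Bernáth, Kobayashi, and Matsuoka (2015) solved the uncapacitated case. Fukunaga (2016) gave a $4/3$-approximation for the capacitated case and left open whether it is NP-hard. We solve this edge-connectivity problem deterministically in strongly polynomial time, for arbitrary requirements, capacities, and nonnegative costs. We first extend Yamaguchi's reduction (2015) from shortest disjoint paths to weighted linear matroid parity so that it admits one tree with three terminals. We then show that solutions with any number of such trees can be built by handling one at a time.

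## 1 Introduction

### 1.1 Terminal Backup

The following network design problem is the covering counterpart of packing edge-disjoint paths between terminals.

**Problem 1** (Generalized Terminal Backup).

**Input** An undirected graph $G=(V,E)$, a terminal set $T\subseteq V$, requirements $r\in\mathbb Z_{\ge0}^T$, capacities $u\in\mathbb Z_{\ge0}^E$, and costs $c\in\mathbb Z_{\ge0}^E$.

**Find** An integer vector $x$ with $0\le x\le u$ that minimizes $c\cdot x$ subject to the following condition. For each $t\in T$, the multigraph with $x(e)$ copies of each edge $e$ has $r(t)$ edge-disjoint paths from $t$ to $T\setminus\{t\}$.

The paths of different terminals may share edges. For example, a star with three terminal leaves serves all three terminals, although no two of its leaf-to-leaf paths are edge-disjoint.

Anshelevich and Karagiozova [1] solved the case $r\equiv1$, and Bernáth, Kobayashi, and Matsuoka [3] solved the case without capacities. For the general problem, Fukunaga [7] proved that the linear relaxation is half-integral and derived a $4/3$-approximation, which Hirai [8] implemented combinatorially. Whether Problem 1 is tractable or NP-hard is stated as an open question in [7, 9].

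### 1.2 Rainbow Forests and Matroid Parity

A *colored graph* is an undirected graph $G=(V,E)$ with a set $A$ of pairwise nonadjacent *terminals*, each having a color and degree at most one. An edge is a *terminal edge* if it meets $A$, and is *inner* otherwise. Lengths $\ell$ are always positive on inner edges, but may have any sign on terminal edges.

A *rainbow path* joins two terminals of different colors. A *tripod* is a subdivision of $K_{1,3}$ whose leaves are terminals of three different colors. It has a *center* and three *legs*, and each leg takes the color of its terminal. A *rainbow forest* is an edge set whose components are rainbow paths and tripods.

**Problem 2** (Shortest Rainbow Forest).

**Input** A colored graph of maximum degree at most three, with integer lengths $\ell$ that are positive on inner edges.

**Find** A rainbow forest $X$ minimizing $\ell(X)$.

Rainbow forests without tripods are packings of Mader's $\mathcal S$-paths. Yamaguchi [18] found shortest such packings by extending them to spanning forests, which are encoded by the bases in the following problem.

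**Problem 3** (Weighted Linear Matroid Parity).

**Input** A vector space $\mathbb F^d$ and a finite set $S$, with a pair of vectors and a weight for each element of $S$.

**Find** A minimum-weight *parity base*, i.e., a set $B\subseteq S$ whose $2|B|$ vectors form a basis of $\mathbb F^d$, if one exists.

Iwata and Kobayashi [10] solve Problem 3 deterministically with $\mathrm O(d^3|S|)$ arithmetic operations. We use only prime fields of polynomial size, over which their algorithm is strongly polynomial.

### 1.3 Results

Throughout, rounding counts as an arithmetic operation.

**Theorem 1.** Generalized Terminal Backup *(Problem 1) can be solved deterministically in strongly polynomial time.*

We derive this in Section 3 from two reductions. The first needs no degree bound.

**Theorem 2.** *In a colored graph on $n$ vertices, a shortest rainbow forest among those with at most one tripod can be found by solving $\mathrm O(n^2)$ instances of* Weighted Linear Matroid Parity *over a prime field of size $\mathrm O(n)$.*

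The construction changes that of [18] in two ways. One extra coordinate allows one tree of the spanning forest to contain three colors. This was suggested by the formulas of Kenyon and Wilson [12] for tripod connections in random forests. The extra terminal that collects the unused vertices in [18] would now create false tripods, so we replace it by a shortest-path potential.

**Theorem 3.** Shortest Rainbow Forest *(Problem 2) on $n$ vertices reduces in strongly polynomial time to $\mathrm O(n^6)$ instances of* Weighted Linear Matroid Parity *over a prime field of size $\mathrm O(n)$.*

The proof adds the terminal edges one at a time. Each addition creates or destroys at most one tripod, and the other tripods keep their centers and colors. Their legs may still be rerouted, and we show how to control this by deleting edges.

Similar bounds on parity changes underlie the algorithms for weighted general factors [6, 13, 17]; see also [19]. We express ours through adjacency in a polytope, as in the valuated $\Delta$-matroids of Cheung, Chin, Liu, and Vinzant [5]. Claim 9 is an analogue of the closure results in [14]. Claim 7 follows the known geodesic description of minimum-cost multiflows [2, 8, 11].

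We have not tried to optimize the running time. Our proof does not cover the node-connectivity variant studied in [7, 9].

## 2 Proofs

### 2.1 Proof of Theorem 2

Fix a non-terminal $v$ and an integer $0\le h\le|A|$. Let $Y$ be a rainbow forest that has exactly one tripod, centered at $v$, and leaves exactly $h$ terminals uncovered. From $v$ and $h$ alone, we find a rainbow forest with at most one tripod that is no longer than $Y$.

This suffices. We try all pairs $(v,h)$ and discard invalid outputs. To cover forests without tripods, we also run the procedure after adding a disjoint $K_{1,3}$ with three new colors and zero lengths, and remove its edges from the output.

Add a common nonnegative constant to the lengths of all terminal edges so that $\ell\ge0$. Build $G'=(V',E')$ as follows. Add $h$ new terminals with distinct new colors, each adjacent to all of $A$. Also join $v$ to every other vertex of $G$. All new edges have the same length $M>\ell(E)$. Let $A'$ be the enlarged terminal set.

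Identify the colors with distinct elements of a prime field $\mathbb F$. Take a vector space whose basis consists of a vector $\theta$, a vector $f_x$ for each $x\in V'$, and a vector $g_x$ for each $x\in V'\setminus A'$. For a terminal $x$ of color $\gamma$, put
$$g_x:=\gamma f_x+\gamma^2\theta .$$
Associate the pair $(f_x-f_y,\ g_x-g_y)$ with each edge $xy\in E'$.

**Claim 4.** *A set $B\subseteq E'$ is a parity base if and only if $(V',B)$ is a forest in which one tree has three terminals, every other tree has two, and no tree repeats a color.*

*Proof.* The vectors of a cycle are dependent, so let $(V',B)$ be a forest with $\kappa$ trees. The space has dimension $2|V'|-|A'|+1$. This equals $2|B|$ exactly when $|A'|=2\kappa+1$.

Consider a linear functional that vanishes on the vectors of $B$. It is specified by its value $\vartheta$ on $\theta$ and by one pair $(\xi,\eta)$ of values on $(f_x,g_x)$ for each tree. The only constraints are
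$$\eta=\gamma\xi+\gamma^2\vartheta\qquad\text{for every color $\gamma$ in the tree.}$$
A tree with fewer than two colors gives a nonzero solution with $\vartheta=0$. A tree with exactly two colors has exactly one solution for each $\vartheta$. A tree with three or more colors forces $\xi=\eta=\vartheta=0$, by the Vandermonde determinant.

Hence the vectors span the space exactly when every tree has at least two colors and some tree has at least three. Together with $|A'|=2\kappa+1$, this is the stated condition. $\square$

Let $\pi(x)$ be the distance from $v$ to $x$ in $G'$. Define
$$w(xy):=\ell(xy)+\pi(x)+\pi(y),\qquad C:=\pi(A')+2\pi(V'\setminus A').$$
The *core* of a parity base is the union, over its trees, of the minimal subtrees containing their terminals.

**Claim 5.** *A parity base $B$ with core $K$ has $w(B)\ge\ell(K)+C$. Some parity base has weight $\ell(Y)+hM+C$.*

*Proof.* Let $b$ be the median of the three terminals that share a tree. In $K$, terminals have degree one and other vertices have degree two, except that the degree of $b$ is larger by one. Thus
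$$w(K)=\ell(K)+\pi(A')+2\pi(V(K)\setminus A')+\pi(b).$$
Each vertex $x$ outside $K$ has one edge $xy\in B$ leading toward $K$, and these are all the edges of $B\setminus K$. Since $\pi(x)\le\pi(y)+\ell(xy)$, we have $w(xy)\ge2\pi(x)$. As $\pi(b)\ge0$, the inequality follows.

For the second statement, let $K$ consist of $Y$ and a matching between the uncovered terminals and the new ones. Then $b=v$ and $\pi(b)=0$. Join each vertex outside $K$ to its parent in a shortest-path tree rooted at $v$. Following parents always leads to $K$, because $v$ lies in $K$. The result is a parity base by Claim 4, and every inequality above is tight. $\square$

The core $K$ of a minimum-weight parity base therefore has length at most $\ell(Y)+hM<(h+1)M$. So $K$ contains exactly one new edge at each new terminal, and no other new edge.

Deleting these $h$ edges leaves a rainbow forest of $G$ with at most one tripod and length at most $\ell(Y)$. Every terminal that it leaves uncovered was adjacent in $K$ to a new terminal, so it covers at least as many terminals as $Y$. It is therefore no longer than $Y$ for the original lengths as well. This proves Theorem 2.

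### 2.2 Safe Sets

A *multiflow* assigns nonnegative values to paths between distinct terminals. In a colored graph, the two ends must have different colors. The *load* of an edge is the total value of the paths using it.

We use the theorem of Lovász [15] and Cherkassky [4]: an edge-capacitated graph with terminal set $T$ has a multiflow within the capacities in which, for every $t\in T$ simultaneously, the paths ending at $t$ have total value equal to the minimum cut between $t$ and $T\setminus\{t\}$.

For the rest of Section 2, $G$ is a colored graph of maximum degree at most three. Let $A(X)$ denote the set of terminals covered by an edge set $X$. Call $X$ *safe* if, for every color $t$, it contains edge-disjoint paths that lead from all covered terminals of color $t$ to terminals of other colors.

Rainbow forests are safe. The following converse is close to the structural results in [3].

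**Claim 6.** *Every safe set contains a rainbow forest covering the same terminals.*

*Proof.* Let $X$ be inclusion-minimal among the safe sets covering these terminals, and let $A_t$ be the set of covered terminals of color $t$. Contract each $A_t$ and apply the Lovász–Cherkassky theorem. This gives a multiflow in $X$, with loads at most one, that saturates every terminal edge.

Call a vertex set $S$ *$t$-tight* if $S\cap A(X)=A_t$ and exactly $|A_t|$ edges of $X$ leave $S$. By minimality and Menger's theorem, every edge of $X$ leaves some tight set. The paths from $A_t$ saturate the cut of a $t$-tight set $S$ and cross it once each, and no other path meets $S$. Hence every edge is saturated and has a *pure side*: all paths through the edge end in the same color on that side.

Let $v$ have degree three in $X$. Each pair of its edges then carries paths of total value $1/2$. Suppose that $v$ lies in a $t$-tight set, and direct all paths through $v$ away from $A_t$. Since every pair of edges at $v$ is used, some edge at $v$ is traversed in both directions. This edge has no pure side, a contradiction.

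So $v$ lies in no tight set, and each of its edges is pure on the side away from $v$. The three colors are distinct, so the sides toward $v$ are not pure. If we follow an edge from $v$ through vertices of degree two, we therefore cannot reach a vertex of degree three. Thus the component of $v$ is a tripod. Every other component has maximum degree at most two and carries a path of the multiflow, so it is a rainbow path. $\square$

Since inner edges have positive length, the shortest safe sets are exactly the shortest rainbow forests.

### 2.3 Construction of Auxiliary Graph

The following graph $H$ is used only in the analysis. Subdivide every edge of $G$ by a *midpoint*. At the midpoint of each inner edge, attach two pendant terminals of different colors, called the *plugs* of that edge. We call the vertices and edges of $H$ *nodes* and *links*.

Let $Q$ be the polytope of link loads of the multiflows in $H$ that send at most one unit through each midpoint. If both plugs of an edge have load one, then nothing else passes its midpoint. A weight vector on the links is *admissible* if it is positive on all non-terminal links.

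**Claim 7.** *Let $w$ be admissible. One can declare some links* tight, *and partition the tight links at each non-terminal node into* groups, *so that the minimizers of $w$ over $Q$ are exactly the vectors $x\ge0$ that vanish on the other links and satisfy:*

(a) *at each non-terminal node, no group has more load than the other groups together;*

(b) *the links at each midpoint have total load at most $2$, with equality on a specified set of midpoints.*

*Moreover, at a node with at least three groups, each group has a color with the following property. In any multiflow whose load minimizes $w$, every path leaving the node through that group ends in that color.*

*Proof.* By linear programming duality, there are numbers $y_m\ge0$ on the midpoints with $w(P)+y(P)\ge0$ for every path $P$ between different colors. They can be chosen so that a multiflow is optimal exactly when it uses only paths with equality and saturates every midpoint with $y_m>0$. Call the paths with equality, and their links, tight.

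Give each link $l$, with midpoint end $m$, the length $w(l)+y_m/2$. Add a large constant $L$ on terminal links, so that all lengths are positive. Terminals of different colors are now at distance at least $2L$, and tight paths have length $2L$.

Regard links as segments, and define the *height* of a point as its distance to the nearest terminal. The open balls of radius $L$ around the color classes are pairwise disjoint. Along a tight path the height rises at unit speed from $0$ to $L$ and then falls to $0$. Indeed, a smaller height anywhere would give a walk shorter than $2L$ between different colors.

At a node of height less than $L$, form two groups: the tight links along which the height initially rises, and those along which it falls. At a node of height $L$, group the tight links by the ball they enter. A tight path changes group at every internal node. This gives the necessity of (a) and (b), and the last assertion.

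Conversely, let $x$ satisfy the conditions. By (a), the loads at each node can be paired between different groups: place the groups as arcs on a circle and pair antipodal points. Following these pairings decomposes $x$ into walks.

Along such a walk the height has no internal local minimum. It has a local maximum only at height $L$, where the walk passes into a different ball. Each walk therefore joins terminals of different colors and has length $2L$, so it is a tight path. By (b), these paths form an optimal multiflow. $\square$

A *state* is a vertex of $Q$ that minimizes some admissible weight. Suppose that a vertex $v\in V$ has three links of load one in a state $x$. By (a), they form three groups. Their colors can be read from any multiflow with load $x$, so they depend only on $x$.

Let $\tau(x)$ be the set of these vertices, each recorded together with the colors of its three links. Define
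$$d(x,x'):=\max\{\,|\tau(x)\triangle\tau(x')|,\ \iota(x,x')\,\},$$
where $\iota(x,x')$ is $0$ if $x-x'$ is integral and $1$ otherwise. The function $d$ satisfies the triangle inequality.

**Claim 8.** *A state has load $0$ or $1$ on every terminal link. If $x$ and $x'$ are the only two states minimizing an admissible weight, and they differ on $k$ terminal links, then $k+d(x,x')\le2$.*

*Proof.* Take a face of the polytope described in Claim 7, and omit the links that vanish on it. Its affine hull is defined by the inequalities in (a) and (b) that are tight on the whole face.

Two tight inequalities of type (a) at one node give the same equation. A tight inequality of type (a) and one of type (b) at the same node can be rewritten as two equations: one group has load $1$, and the remaining groups have total load $1$. We thus obtain a system with coefficients $\pm1$ and integer right-hand sides in which each link occurs at most once at each of its ends. Call an end of a link *free* if the link occurs in no equation there. Ends at terminals are free.

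Suppose first that the face is a vertex, and let $S$ be the set of its non-integral links. Their columns are independent, so at least $|S|$ equations meet $S$. By integrality of the right-hand sides, each meets $S$ at least twice. Hence no link in $S$ has a free end, which proves the first assertion.

Now let the face be the segment between $x$ and $x'$, and let $S$ be the support of $x'-x$. The columns of $S$ have rank $|S|-1$. So at least $|S|-1$ equations meet $S$, and each does so at least twice. The links in $S$ therefore have at most two free ends in total.

If a vertex $v\in V$ has three links of load one in $x$ or in $x'$, there is no equation at $v$. If this holds in both states, the colors agree by Claim 7. If it holds in only one, some link in $S$ has a free end at $v$. Thus $k+|\tau(x)\triangle\tau(x')|\le2$.

It remains to show that $x'-x$ is integral when $k=2$. In that case every equation meeting $S$ contains exactly two links of $S$. These equations connect $S$, since the kernel is one-dimensional. Hence $|x'_l-x_l|$ is constant on $S$, and it equals $1$ on a terminal link. $\square$

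For a set $D$ of inner edges, let $\Omega_D$ be the set of states in which the two plugs of each edge in $D$ have equal loads. Two states are *$D$-adjacent* if they are the only minimizers over $\Omega_D$ of some admissible weight. Let $d_D(x,x')$ be $d(x,x')$ plus the number of terminals of $H$, other than plugs of $D$, at which $x$ and $x'$ differ.

For $e\in D$, the loads of its two plugs divide $\Omega_{D-e}$ into four classes $00$, $01$, $10$, and $11$. Changing the weights of the two plug links does not change the minimizers within any class. This has the following consequence.

> $(*)$ If $y$ and $y'$ are the unique minimizers of an admissible weight in two classes that differ in exactly one plug, then they are $(D-e)$-adjacent.

To see this, fix the load of the other plug by a large change in its weight. Then adjust the weight of the differing plug until $y$ and $y'$ tie.

**Claim 9.** *If $x$ and $x'$ are $D$-adjacent, then $d_D(x,x')\le2$. In the situation of $(*)$, we have $d_D(y,y')\le1$.*

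*Proof.* We use induction on $|D|$. The case $D=\emptyset$ is Claim 8. Let $e\in D$. The second assertion follows by induction, because $d_{D-e}(y,y')=d_D(y,y')+1$.

If $x$ and $x'$ lie in the same class, large changes in the two plug weights make them $(D-e)$-adjacent. They are also $(D-e)$-adjacent if the classes $01$ and $10$ are both empty. In either case induction applies.

Otherwise, $x$ and $x'$ are the unique minimizers in the classes $00$ and $11$, and another class is nonempty. Perturb the weight slightly so that this class also has a unique minimizer $y$. Then $d_D(x,x')\le d_D(x,y)+d_D(y,x')\le2$. $\square$

### 2.4 Comparing Shortest Forests

For a rainbow forest $X$, let $\tau(X)$ be the set of its centers, each recorded together with the leg colors of its three edges.

**Claim 10.** *If $X$ and $Y$ are the only two shortest rainbow forests, then*
$$|A(X)\triangle A(Y)|+|\tau(X)\triangle\tau(Y)|\le2 .$$
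*The same holds if $X$ is the unique shortest rainbow forest in $G-e$ and $Y$ is the unique one in $G$.*

*Proof.* If $Y\neq X$, the second case reduces to the first by increasing $\ell(e)$ until $X$ and $Y$ tie.

For the first case, let $D$ be the set of all inner edges. Define an admissible weight $w$ as follows. The link at a terminal of $G$ has the length of its terminal edge as its weight. Each plug link of an inner edge $e$ has weight $-\ell(e)/2$. All other links have a small weight $\varepsilon>0$.

For $y\in\Omega_D$, let $E(y)$ consist of the inner edges with unloaded plugs and the terminal edges with loaded terminals. Take a multiflow with load $y$ and discard its paths between plugs. The rest runs in $E(y)$ and saturates its terminal edges. By the integrality of maximum flows, $E(y)$ is safe. Furthermore,
$$w\cdot y=\ell(E(y))-\ell(D)+\mathrm O(\varepsilon). \tag{1}$$

A rainbow forest $Z$ gives a point $x^Z\in Q$. Send one unit along each path, half a unit between each two terminals of a tripod, and one unit between the plugs of each inner edge outside $Z$. Every edge of $Z$ separates one terminal from the rest of its component, so $x^Z$ is the only point of $Q$ with these terminal loads. It is therefore a state in $\Omega_D$, and $\tau(x^Z)=\tau(Z)$.

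By (1) and Claim 6, $x^X$ and $x^Y$ have smaller weight than all other states in $\Omega_D$. A change of order $\varepsilon$ on one terminal link makes them tie. Claim 9 now gives the inequality. $\square$

Let $e$ be an inner edge and $t$ a color. Detach $e$ from one of its ends, and make the loose end a new terminal of color $t$. A *$t$-broken forest at $e$* is a rainbow forest containing $e$ in either of the two graphs obtained in this way.

**Claim 11.** *Let $X$ and $Y$ be the only two shortest rainbow forests, with $A(X)\ne A(Y)$, and let $e\in X\triangle Y$ be an inner edge. If $t$-broken forests at $e$ exist, then some shortest one $W$ has $\tau(W)=\tau(X)$ or $\tau(W)=\tau(Y)$.*

*Proof.* Give the first plug of $e$ the color $t$, and use $D$ and $w$ from the previous proof. The states $x^X$ and $x^Y$ are the unique minimizers in the classes $00$ and $11$, in some order.

A $t$-broken forest $W'$ gives a point of $Q$, with the first plug serving as the loose end. Its weight is
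$$\ell(W')-\ell(D)-\ell(e)/2+\mathrm O(\varepsilon). \tag{2}$$
Fixing its terminal loads defines a face of $Q$. A vertex minimizing $w$ on this face is a state, since those loads can be enforced by large weights on terminal links. So the class $10$ contains a state of weight at most (2).

Perturb $w$ slightly so that the class $10$ has a unique minimizer $y$. By Claim 9, both $d_D(y,x^X)$ and $d_D(y,x^Y)$ are at most one. Since $A(X)\ne A(Y)$, the state $y$ differs from one of these two states at a terminal of $G$. Its $d$-distance from that state is therefore zero. Thus $y$ is integral, and $\tau(y)$ equals $\tau(X)$ or $\tau(Y)$.

In particular, exactly one half of $e$ is loaded. Let $W$ be the set of edges with a loaded half. It is safe in the corresponding detached graph. As inner edges have positive length, $w\cdot y$ is at least the expression (2) for $W$. For small $\varepsilon$, it follows that $W$ is no longer than any $t$-broken forest at $e$. By Claim 6, $W$ is itself such a forest, and $\tau(W)=\tau(y)$. $\square$

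### 2.5 Proof of Theorem 3

By scaling lengths and subdividing edges, we may assume that the terminals and the vertices of degree three together form an independent set. Multiply all lengths by $2^{|E|+1}$ and add $2^i$ to the $i$th edge. Distinct edge sets now have distinct lengths.

Start with no terminal edges, when the optimum is empty, and add them one at a time. In one step, let $G$ be the current graph and $f$ the new terminal edge. We know the shortest rainbow forest $X$ of $G-f$, and we seek the shortest rainbow forest $Y$ of $G$.

If $Y\ne X$, then $f\in Y$, so Claim 10 gives $|\tau(X)\triangle\tau(Y)|\le1$. Hence $R:=\tau(X)\cap\tau(Y)$ is obtained from $\tau(X)$ by removing at most one member. We try all these possibilities, and analyze the correct one.

For a subgraph $J$ of $G$ containing $X$, obtain $J^R$ by splitting each center in $R$ into three terminals, called *ports*. Each port receives a new color of its own. Both $X$ and $Y$ are rainbow forests of $G^R$, each with at most one tripod there.

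Let $t_z$ be the color of the leg of $X$ that ends at the port $z$. In a rainbow forest of $G^R$, the port $z$ is

- *good* if its component is a path ending in the color $t_z$,
- *idle* if it is uncovered, and
- *bad* otherwise.

If no port is bad and each center has at most one idle port, then the forest is also a rainbow forest of $G$.

List the edges outside $X$ as $e_1,\dots,e_m$, with $e_m=f$. Let $G_k$ have edge set $X\cup\{e_1,\dots,e_k\}$, and let $Z_k$ be the shortest rainbow forest of $G_k^R$.

**Claim 12.** *We have $Z_0=X$. If $Z_m=X$, then $Y=X$. If $Z=Z_k$ is the first forest different from $X$, then $Z$ has at most one tripod in $G^R$, and one of the following holds:*

(i) *$k=m$ and $Z=Y$;*

(ii) *$k<m$, one port is bad, and all other ports are good;*

(iii) *$k<m$, two ports of one center are idle, and all other ports are good.*

*In* (ii) *and* (iii), *$Z$ covers the same original terminals as $X$.*

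*Proof.* The problem in $G_0^R$ separates over components. An improvement in a single component makes at most one port idle, so it would improve $X$ in $G-f$. Hence $Z_0=X$. The second assertion holds because $Y$ is a rainbow forest of $G^R$.

The edges at ports have positive length. So $Z$ has no path between two ports and no tripod with a leg ending at a port, since that path or leg could be deleted. Every covered port is thus joined by a path component to an original terminal.

In $G_k^R$, turn each port $z$ into a non-terminal with two new pendant terminals. The first has the private color of $z$ and an edge of length $2\varepsilon$. The second has the color $t_z$ and an edge of length $\varepsilon$. Every rainbow forest of this graph restricts to one of $G_k^R$, and every rainbow forest of $G_k^R$ extends to this graph.

For small $\varepsilon>0$, the unique optima without and with $e_k$ are therefore the cheapest extensions of $X$ and $Z$. These use the first terminal at good ports, the second at bad ports, and neither at idle ports. Let $\alpha$ be the number of original terminals covered by exactly one of $X$ and $Z$. With $\tau$ taken in $G^R$, Claim 10 gives
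$$2\,\#\text{bad}+\#\text{idle}+\alpha+|\tau(X)\triangle\tau(Z)|\le2. \tag{3}$$

If $k=m$, then $f\in Z$ and $\alpha\ge1$. By (3), $Z$ is a rainbow forest of $G$. It is no longer than $Y$, so $Z=Y$.

If $k<m$, then $Z$ avoids $f$ and is shorter than $X$. It is therefore not a rainbow forest of $G$. So it has a bad port or two idle ports at one center. In either case all other terms in (3) vanish. $\square$

By Claim 12, Theorem 2 computes $Z_1,Z_2,\dots$ correctly, up to and including the first one that differs from $X$. In cases (ii) and (iii), we obtain an edge that can be deleted.

**Claim 13.** *In case* (ii) *or* (iii), *let $z$ be a port that is not good, and let $v$ be its center. The leg of $X$ at $z$ contains a vertex other than $v$ that has degree three in $G$. If $p$ is the first such vertex from $v$, then $Y$ avoids the edge at $p$ that is not in $X$.*

*Proof.* If there were no such vertex, the leg would be a whole component of $G^R$. Its original terminal is covered by $Z$, so $z$ would be good. Hence $p$ exists. Let $F$ be the part of the leg from $v$ to $p$, and put $t:=t_z$.

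Suppose that $Y$ uses the edge at $p$ outside $X$. Then $f\in Y$. Increase $\ell(f)$ until $X$ and $Y$ are the only two shortest rainbow forests. This changes neither $\ell(X)$ nor $\ell(Z)$. Both $X$ and $Y$ have a leg that begins with $F$, so the two edges at $p$ outside $F$ lie in $X\triangle Y$. Both are inner edges.

We first show that, for either of these edges $e$, every $t$-broken forest $W$ at $e$ satisfies
$$\ell(W)\ge\ell(X)+\ell(F). \tag{4}$$
By Claim 11, we may assume that $W$ has a tripod at $v$ whose leg of color $t$ begins with $F$.

If this leg ends at the loose end of $e$, delete the whole leg. Otherwise, $e$ is detached from $p$, and its loose end lies in another component. Delete $F$ and reattach $e$ to $p$, so that the rest of the leg supplies the color $t$ to that component. In both cases we get a rainbow forest of $G$ of length at most $\ell(W)-\ell(F)$. This proves (4).

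The same argument applies if we first subdivide $e$ and take its piece at $p$. We now construct a $t$-broken forest that violates (4), using $\ell(Z)<\ell(X)$.

In case (ii), the path of $Z$ from $z$ follows $F$, leaves $p$ by some edge $e$, and ends in a color other than $t$. Delete $F$ and detach $e$ from $p$. The other two legs at $v$ form a rainbow path, so the result is a $t$-broken forest shorter than $X$.

In case (iii), $Z$ contains no edge of $F$. Viewed in $G$, it consists of a rainbow forest and a separate path $P$ from $v$ to a terminal of some color $s\ne t$. There are three possibilities.

1. *The vertex $p$ is not on $Z$.* Subdivide an edge at $p$ outside $F$ so that its piece $e$ at $p$ is shorter than $\ell(X)-\ell(Z)$. Detach $e$ from its other end. Then $Z\cup F\cup\{e\}$ violates (4).

2. *The vertex $p$ is on $P$.* Delete the part of $P$ between $v$ and $p$, and detach the remaining edge at $p$ from $p$. The result is a $t$-broken forest shorter than $X$.

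3. *The vertex $p$ is on another component.* It has degree two there. Let its edges $b_1,b_2$ lead to branches with color sets $C_1,C_2$, which are disjoint.

   If $t\notin C_i$ and $s\notin C_{3-i}$ for some $i$, detach $b_i$ from $p$ and add $F$. One branch receives the color $t$ and the other receives $s$.

   Otherwise one branch, say the first, contains both $s$ and $t$. It then contains the center of a tripod, and $C_2$ consists of a third color. Detach $b_1$ from its end other than $p$, delete the remaining edges between $p$ and that center, and add $F$. This gives a rainbow path and a tripod centered at $p$.

   Either construction gives a $t$-broken forest of length at most $\ell(Z)+\ell(F)$, which violates (4). $\square$

In cases (ii) and (iii), we delete the edge identified by Claim 13 and compute the sequence $Z_k$ again. The optima $X$ and $Y$ are unchanged. After at most $|E|$ deletions, we obtain $Y$.

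For each guess of $R$, we run this procedure on a fresh copy of the graph, and abandon it if an output does not have one of the stated forms. The shortest rainbow forest of $G$ found over all guesses is $Y$.

There are $\mathrm O(n)$ terminal edges, $\mathrm O(n)$ guesses for each, $\mathrm O(n)$ deletions for each guess, and $\mathrm O(n)$ uses of Theorem 2 between deletions. This proves Theorem 3.

## 3 Application to Terminal Backup

We now prove Theorem 1. Feasibility is decided by maximum flow computations with capacities $u$, so assume that the instance is feasible. Loops can be deleted.

### 3.1 Unit Capacities

Suppose that $u\equiv1$, with parallel edges allowed. At each $t\in T$, attach $\deg(t)$ pendant terminals of color $t$, and call $r(t)$ of them *mandatory*.

Next replace every original vertex by a *switch*. If the vertex now has degree $d$, start a path on $d$ new vertices at each incident edge. Join every two of these paths by one edge, with all joining edges pairwise disjoint. The resulting colored graph has maximum degree at most three. Any disjoint pairs of edges entering a switch can be connected by disjoint paths inside it.

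Give length $Nc(e)+1$ to each original edge $e$ and length $1$ to each switch edge, where $N$ exceeds the number of edges. Give length $-M$ to the edges of mandatory terminals and $0$ to the other terminal edges, where $M$ exceeds the total inner length.

The original edges of a rainbow forest that covers all mandatory terminals form a feasible solution of Problem 1.

Conversely, take a feasible solution, and let $\lambda_t\ge r(t)$ be its maximum number of edge-disjoint paths from $t$ to $T\setminus\{t\}$. Add all switch edges, and the edges of $\lambda_t$ terminals of each color $t$, including the mandatory ones. At most $\lambda_s$ of the paths from $t$ can end at another terminal $s$, so this edge set is safe. By Claim 6, it contains a rainbow forest covering all mandatory terminals.

A shortest rainbow forest thus gives an optimal solution, and Theorem 3 applies.

### 3.2 Arbitrary Capacities

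We fix most of an optimal fractional solution, as Pap [16] does for path packing. For a vertex set $S$, let $\delta(S)$ be the set of edges leaving it. The linear relaxation of Problem 1 has the feasible region
$$P(r,u):=\{\,x: 0\le x\le u,\ \ x(\delta(S))\ge r(t)\text{ whenever }S\cap T=\{t\}\,\}.$$
We use three results of Fukunaga [7, Corollary 1, Lemma 1, and Theorem 2].

- For integer data, the vertices of $P(r,u)$ are half-integral.
- Each vertex is the unique solution of a nonsingular system of tight bounds and tight cut constraints whose sets form a laminar family.
- A minimum-cost multiflow within the capacities, with value at least $r(t)$ at each $t$, can be computed in strongly polynomial time.

Put $K:=2\max u+1$, and replace the cost of the $i$th edge $e$ by $K^{|E|+1}c(e)+K^i$. The new costs are positive. On half-integral vectors between $0$ and $u$, they preserve strict inequalities and break all ties. So there are a unique integer optimum $x$ and a unique fractional optimum $x^*$. Let $N:=|E|+|T|$.

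**Claim 14.** $\|x-x^*\|_1\le 8N^3$.

*Proof.* By the Lovász–Cherkassky theorem, $x$ carries a multiflow meeting all requirements. A basic such multiflow has at most $N$ paths. By optimality, $x$ is its load rounded up.

Round each path value down to an even integer. Let $x'$ be the resulting load and $\rho(t)$ the resulting value at $t$. Put
$$s:=x-x',\qquad r':=\min\{\rho,\ 2\lceil r/2\rceil\},\qquad u':=2\lfloor(u-s)/2\rfloor .$$
Then $0\le s\le2N$, $|r-r'|\le2N$, and $|u-u'|\le2N+1$ in every coordinate. Also $x'\in P(r',u')$.

For every $y\in P(r',u')$ we have $y+s\in P(r,u)$, because $s$ carries the discarded part of the multiflow. Hence $x'$ is the integer optimum in $P(r',u')$. The data $r',u'$ are even, so this polytope has integral vertices, and $x'$ is also its unique fractional optimum.

Move the data linearly from $(r,u)$ to $(r',u')$. After a small generic perturbation of the costs, which preserves both end optima, the fractional optimum is unique and continuous along this segment. It is always given by one of finitely many laminar systems. This holds for rational data by scaling, and for the remaining data by continuity.

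In such a system, the sets of each terminal form a chain, and sets of different terminals are disjoint. Subtract consecutive equations in each chain, and substitute the tight bounds. Every edge then has at most two nonzero coefficients, each $\pm1$. A nonsingular matrix of this kind is the incidence matrix of a bidirected graph, and its inverse has entries of absolute value at most one. Summing over the pieces of the segment gives
$$\|x^*-x'\|_\infty\le\|r-r'\|_1+2\|u-u'\|_1\le6N^2 .$$
Since $x=x'+s$, the claim follows. $\square$

Compute a minimum-cost multiflow $\varphi$, and let $k$ be its number of paths, which is polynomial in $|V|+|E|$. By the Lovász–Cherkassky theorem and uniqueness, its load is $x^*$. Put $\Delta:=8N^3$ and
$$\varphi_0(P):=\max\{0,\lfloor\varphi(P)\rfloor-\Delta\}.$$
Let $x_0$ be the load of $\varphi_0$, and $\rho_0(t)$ its value at $t$. Consider the residual instance with requirements $\max\{0,r-\rho_0\}$ and capacities $u-x_0$. Adding $x_0$ to any of its solutions gives a solution of the original instance.

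Conversely, $x-x_0$ is a residual solution. It is nonnegative by Claim 14, since $x_0(e)>0$ implies $x^*(e)-x_0(e)\ge\Delta$. To check the cuts, let $S\cap T=\{t\}$.

If $x_0(\delta(S))=\rho_0(t)$, the residual cut inequality follows from the original one. Otherwise, some path of $\varphi_0$ crosses the cut at least two more times than its ends require. This path has value at least $\Delta$ in $\varphi-\varphi_0$, so
$$(x^*-x_0)(\delta(S))\ge r(t)-\rho_0(t)+2\Delta .$$
The residual cut inequality then follows from Claim 14.

Finally, every entry of $x-x_0$ is at most $k(\Delta+1)+\Delta$. We may therefore truncate the residual capacities at this polynomial bound and replace them by parallel unit edges. Section 3.1 solves the resulting instance, and adding $x_0$ gives an optimal solution. This proves Theorem 1.
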